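\documentclass[pre,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Exact finite-dimensional description for networks of two-variable spiking neurons with isotropic Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Noisy populations of quadratic integrate-and-fire neurons have exact low-dimensional equations when the noise is Cauchy, whereas Gaussian noise is treated by truncated expansions. We construct a spiking neuron with one recovery variable, driven by Gaussian white noise alone, for which no truncation is needed. Its drift is a complex Riccati field, and its noise is multiplicative with equal amplitudes in the two variables. For any locally integrable input and any initial distribution, the mean voltage and the mean pulse output are given, at almost every time, by the six-dimensional system that Pietras, Cestnik and Pikovsky found for Cauchy noise. The voltage is continuous and its distribution is not Lorentzian. For linear global coupling, bounded external input and bounded initial states, the time-integrated mean fields of finite networks converge to this description. One noise parameter is absent from the collective equations. When it tends to infinity, the voltage and pulse count of a driven neuron converge, in finite-dimensional distributions, to the voltage and spike count of the Cauchy model. We also prove a converse: for an analytic planar model with nondegenerate Gaussian noise and a nondegenerate voltage nonlinearity, the two means obey closed equations to all orders in time if and only if the drift is holomorphic and the noise is isotropic in a linear complex coordinate.
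\end{abstract}
\maketitle

\section{Introduction}

Large populations of oscillatory or excitable units often behave as if they had only a few degrees of freedom~\cite{PRK}. In neuroscience this observation underlies firing-rate models, and the cases in which such a model follows exactly from the equations of the individual cells have become standard tools~\cite{Bick}. Most of them descend from the theories of Watanabe and Strogatz~\cite{WS} and of Ott and Antonsen (OA)~\cite{OA}, which apply to theta neurons and to quadratic integrate-and-fire (QIF) neurons~\cite{LBS,MPR}.

Independent noise fits into these theories if it is Cauchy distributed~\cite{TP,Tanaka,CM}. Building on Ref.~\cite{CP}, Pietras, Cestnik and Pikovsky~\cite{PCP} showed that QIF neurons with input $I(t)$, gap junction parameter $g$ and Cauchy noise of intensity $\Gamma$ are described, for any initial state, by
\begin{equation}
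\dot\Phi=i\Phi^2-g\Phi-iI(t)+\Gamma,\qquad
\dot\lambda=2i\Phi\lambda-g\lambda,\qquad
\dot\sigma=i\lambda ,
\label{eq:six}
\end{equation}
with $\Phi(0)=\sigma(0)=1$ and $\lambda(0)=2$. The firing rate $R$ and the mean voltage $V$ are
\begin{equation}
\pi R-iV=\Phi+\lambda\,\frac{\mathcal M(-\sigma)}{\sigma},
\label{eq:RV}
\end{equation}
where the function $\mathcal M$ encodes the initial state. In this model the voltage makes arbitrarily large jumps, and $V$ exists only as a principal value. With Gaussian noise the derivation fails, and one resorts to truncated cumulant expansions~\cite{Tyulkina,Goldobin}. Diffusion is therefore regarded as one of the basic obstacles to an exact reduction~\cite{PCP,BT}.

The purpose of this paper is to show that the obstacle can be removed by giving the neuron a recovery variable. The simplest example is the polynomial model
\begin{equation}
\dot v_k=v_k^2-u_k^4-gv_k+I(t)+2\sqrt\Gamma\,u_k\,\xi_k(t),\qquad
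\dot u_k=\left(v_k-\tfrac g2\right)u_k+\sqrt\Gamma\,\xi_k'(t),
\label{eq:poly}
\end{equation}
where $\xi_k,\xi_k'$ are independent standard Gaussian white noises. There is no threshold and no reset. The variable $u_k$ terminates each spike, and $u_k^2$ is the pulse that the neuron emits. We prove that $V=\av{v}$ and $\pi R=\av{u^2}$ satisfy Eqs.~\eqref{eq:six} and \eqref{eq:RV} at almost every time, for every initial distribution. Here $\Gamma$ is the intensity of the \emph{Gaussian} noise, and it need not be small.

Model~\eqref{eq:poly} belongs to a one-parameter family of Gaussian models with identical collective equations, and the Cauchy QIF neuron turns out to be a singular limit of this family. The theory of Ref.~\cite{PCP} is thus a boundary case of a Gaussian theory. We also derive the collective equations from finite networks with linear global coupling and bounded initial states. Finally, we classify the analytic planar neurons, nondegenerate in the sense of Section~\ref{sec:rigid}, whose means obey closed equations. Our results do not concern the one-variable QIF neuron with additive Gaussian noise.

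Several ingredients are known. Noise-free arrays of complex Riccati units, including their relation to QIF neurons, were studied by Cestnik and Martens~\cite{CMa}, and with Lorentzian heterogeneity by Paz\'o and Cestnik~\cite{PC}; see Ref.~\cite{Tokunaga} for reductions of other two-variable units and Ref.~\cite{Cestnik} for a different solvable neuron with finite voltage. That isotropic noise drops out of It\^o's formula for holomorphic functions is the basis of the theory of conformal martingales~\cite{GS}, and it is used in complex Langevin methods~\cite{Aarts}. Spitzer~\cite{Spitzer} obtained the Cauchy process as the trace of planar Brownian motion on a line. To our knowledge, these facts have not previously been turned into an exact reduction for spiking neurons with independent Gaussian noise. Most of the work lies in controlling the spikes, during which the observables are unbounded.

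Section~\ref{sec:model} introduces the model and shows that its spikes are finite. Section~\ref{sec:red} contains the reduction and the limit of large networks. In Section~\ref{sec:oa} we recover the two-dimensional firing-rate equations. Section~\ref{sec:cauchy} treats the Cauchy limit and Section~\ref{sec:rigid} the classification. Scope and limitations are discussed in Section~\ref{sec:disc}.

\section{Globally coupled spiking neurons with Gaussian noise}
\label{sec:model}

\subsection{Real and complex formulations}

Fix $\Gamma>0$, $D>0$ and $g\in\mathbb R$. Each neuron has a voltage $v\in\mathbb R$ and a recovery variable $y\ge0$, which obey the It\^o equations
\begin{equation}
dv=[v^2-y^2-gv+I(t)]\,dt+\sqrt{2Dy}\,dW,\qquad
dy=[(2v-g)y+\Gamma]\,dt+\sqrt{2Dy}\,dW'.
\label{eq:model}
\end{equation}
All Wiener processes are independent. The noise is isotropic: it has the same amplitude in both equations. With $z=v+iy$ and $B=W+iW'$,
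\begin{equation}
dz=[z^2-gz+I(t)+i\Gamma]\,dt+\sqrt{2Dy}\,dB .
\label{eq:z}
\end{equation}
Setting $y=u^2$ in Eq.~\eqref{eq:poly}, and absorbing the sign of $u$ into the Wiener increments, gives Eq.~\eqref{eq:model} with $D=2\Gamma$. In that case the drift $\Gamma$ is entirely due to the noise. The It\^o and Stratonovich readings of Eq.~\eqref{eq:poly} coincide.

To see the spikes, put $\Gamma=D=g=0$ and take $I$ constant. The line $y=0$ carries the QIF neuron. For $I<0$ the unit is excitable, with rest state $z=-\sqrt{-I}$. For $I>0$ the nonconstant orbits in $y>0$ are $z=\sqrt I\tan(\sqrt I\,t+c)$ with $\im c>0$. They are bounded and have the QIF period $\pi/\sqrt I$, and $\int y\,dt=\pi$ over one period. For small $\im c$ the voltage follows a QIF trajectory, and $y$ is a narrow pulse that replaces the reset.

Inputs are always real and locally integrable. After $\int I\,dt$ is subtracted from $v$ and $\sqrt y$ is extended by zero, the coefficients are continuous, so weak solutions exist up to a possible explosion~\cite{IW}. The same is true for the networks below. The variable $y$ cannot become negative, because on an interval of negativity it would solve $\dot y=(2v-g)y+\Gamma$ starting from zero. Our statements hold for every weak solution, so uniqueness is not needed. The shift $v\to v+g/2$ removes $g$ and adds a constant to $I$, and we use it to set $g=0$ in several proofs. The letters $c,C$ denote positive constants that may change from line to line.

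\subsection{Mean field observables and coupling terms}

An overline denotes the average over the $N$ neurons of a network. We define
\begin{equation}
V_N=\overline{v},\qquad \pi R_N=\overline{y},\qquad
I(t)=I_0(t)+\kappa\pi R_N+\kappa_e V_N ,
\label{eq:coupling}
\end{equation}
with an external input $I_0$ and arbitrary real $\kappa,\kappa_e$. The choice $\kappa_e=g$ gives the gap junction term of Ref.~\cite{PCP}. Since a noise-free pulse has area $\pi$, we call the mean pulse output $R_N$ the firing rate. Section~\ref{sec:cauchy} relates it to a spike count.

In the thermodynamic limit we consider one neuron with a deterministic input and write $V=\av v$ and $\pi R=\av y$, where $\av{\cdot}$ and $\E$ both denote expectation. Theorem~\ref{th:net} justifies this step. The generator of Eq.~\eqref{eq:model} is $L+I\partial_v$, and for $g=0$
\[
L=L_0+\Gamma\partial_y+Dy\Delta,\qquad L_0=(v^2-y^2)\partial_v+2vy\,\partial_y .
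\]

\subsection{Finiteness of spikes}

For $D>\Gamma$ the noise is strong enough to push $y$ to zero, where the drift carries $v$ to infinity in finite time. It is therefore not obvious that solutions are global, or that $V$ and $R$ exist. We settle both points with a Lyapunov function. As in the work of Herzog and Mattingly on additive noise~\cite{HM}, it is assembled from pieces adapted to different sectors.

\begin{lemma}\label{lem:lyap}
There are $p\in(1,2]$ and a $C^2$ function $\mathcal V\ge0$ on the closed upper half-plane, tending to infinity with $|z|$, such that
\[
\mathcal V\le C(1+|z|^{1/2}),\qquad |\partial_v\mathcal V|\le C,\qquad L\mathcal V\le C-c|z|^p .
\]
\end{lemma}

\begin{proof}
Let $g=0$, $z=re^{i\vartheta}$ with $r\ge1$, and $X=ry$. The functions $\log r$ and $\vartheta$ are harmonic, and $\Delta X=3y/r$. Hence
\[
L\log r=v+O(1/r),\quad L\vartheta=y+O(1/r),\quad LX\ge3vX+\Gamma r,\quad |\nabla X|^2=r^2+3y^2\le4r^2 .
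\]
Put $K=8D+\Gamma$ and define the increasing concave function
\[
G(X)=\log(X+K)-\frac{4K^2}{\Gamma(X+K)} .
\]
It satisfies
\begin{equation}
(3X+\Gamma)G'+8DXG''\ge3\qquad(X\ge0).
\label{eq:G}
\end{equation}
Indeed, the logarithm contributes at least $3-4K/(X+K)$. The second term contributes at least $4K^2(X+\Gamma)/[\Gamma(X+K)^2]$, which is at least $4K/(X+K)$ because $K\ge\Gamma$.

Choose a smooth $\chi(\vartheta)\in[0,1]$ equal to $1$ on $[0,\pi/3]$ and to $0$ on $[\pi/2,\pi]$, and set
\[
U=\tfrac12\log r+\chi(\vartheta)H-C_1\vartheta,\qquad H=2\log r-G(ry).
\]
We claim that $LU\le-r/4+O(1/r)$ if $C_1$ is large.
\begin{itemize}
\item For $\vartheta\le\pi/3$ we have $v\le r\le2v$. Then Eq.~\eqref{eq:G} gives $LG(X)\ge3v$, so $LU\le\frac52v-3v+O(1/r)$.
\item For $\pi/3\le\vartheta\le2\pi/3$, $H$ is a smooth function of $\vartheta$ and $r^{-2}\in[0,1]$. Thus $L(\chi H)\le Cr$, and the term $-C_1y\le-C_1r\sqrt3/2$ dominates.
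\item For $\vartheta\ge2\pi/3$ we have $v\le-r/2$ and $LU\le v/2+O(1/r)$.
\end{itemize}
Since $0<G'\le C/(X+K)$, and since $H$ is bounded where $\chi'\neq0$, we also have
\[
\tfrac12\log r-C\le U\le\tfrac52\log r+C,\qquad |\partial_vU|\le C/r,\qquad y|\nabla U|^2\le Cr .
\]
For small $\delta\in(0,1/5]$ and large $r$ it follows that
\[
Le^{\delta U}=\delta e^{\delta U}\big(LU+\delta Dy|\nabla U|^2\big)\le-\tfrac{\delta}{8}\,r\,e^{\delta U}\le-c\,r^{1+\delta/2}.
\]
Take $p=1+\delta/2$, and let $\mathcal V$ be $e^{\delta U}$ times a smooth cutoff that vanishes for $r\le1$ and equals one for $r\ge2$.
\end{proof}

Apply It\^o's formula to $\mathcal V$ up to the exit from large balls, conditionally on the initial state. This shows that a neuron with prescribed input does not explode, and that
\begin{equation}
c\int_s^t\av{|z|^p}dt'\le\av{\mathcal V(z(s))}+C\int_s^t(1+|I|)\,dt' .
\label{eq:mom}
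\end{equation}
In a network with bounded $I_0$ we have $|I|\le C(1+\overline{|z|})$. Because $p>1$, the drift of $\overline{\mathcal V}$ is at most $C-c\overline{|z|^p}$, and hence at most $C-c\overline{\mathcal V}$. So the network does not explode either. For uniformly bounded initial states, $\E\overline{\mathcal V}$ stays bounded and
\begin{equation}
\E\int_t^{t+1}\overline{|z|^p}\,dt'\le C_0\qquad\text{for all $N$ and all $t\ge0$.}
\label{eq:momN}
\end{equation}

For small $D$ the tails are lighter still. Let $g=0$ and $h=(1+|z|^2)/y\ge\max(2,|z|)$. Then $y^2\Delta h=2h$, $y^2|\nabla h|^2=h^2-4$, $\partial_yh=2-h/y$ and $|L_0h|=|\partial_vh|\le h$. If $n\ge1$ and $(n+1)D\le\Gamma$, these relations give $(L+I\partial_v)h^n\le n(1+|I|+\Gamma)h^n$. A driven population that starts in a compact subset of $y>0$ then has $\av{|z|^n}<\infty$ at all times. In particular, its voltage has finite variance when $D\le\Gamma/3$.

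\section{Finite-dimensional reduction}
\label{sec:red}

\subsection{Reduction in terms of order parameters}

The variable $q=(1+iz)/(1-iz)$ lies in the closed unit disk, and $z=\infty$ corresponds to $q=-1$. On the line $y=0$ it is the phase factor of the theta neuron. Let $\mathcal H$ be the class of functions of $q$ that are holomorphic in a neighborhood of the closed disk. For $f\in\mathcal H$ the Laplacian in It\^o's formula vanishes, so
\begin{equation}
df(q)=a(q,t)f'(q)\,dt+dM,\qquad
a(q,t)=-\tfrac i2(1-q)^2+\tfrac g2(1-q^2)+\tfrac{iI(t)-\Gamma}{2}(1+q)^2 .
\label{eq:ito}
\end{equation}
Here $M$ is a martingale whose quadratic variation grows at the bounded rate
\begin{equation}
4Dy\,|dq/dz|^2|f'|^2=D(1-|q|^2)\,|1+q|^2|f'|^2 .
\label{eq:qv}
\end{equation}
Write $a=a_0+a_1q+a_2q^2$. The order parameters $Z_n=\av{q^n}$ then obey
\begin{equation}
\dot Z_n=n\,(a_0Z_{n-1}+a_1Z_n+a_2Z_{n+1}),\qquad n\ge0 .
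\label{eq:hier}
\end{equation}
The term proportional to $n^2$ that Gaussian noise produces for phase oscillators is absent. In fact, Eq.~\eqref{eq:hier} is the hierarchy obtained in Ref.~\cite{PCP} for Cauchy noise. We solve it by characteristics, which also gives the uniqueness needed later. Let $\phi_{s,t}$ be the flow of $\dot q=a(q,t)$ from time $s$ to time $t$. It is a M\"obius map.

\begin{lemma}\label{lem:flow}
For $t>s$, the map $\phi_{s,t}$ sends the closed unit disk into the open unit disk. If $\int_s^{s+1}|I|\,dt\le K$, then $|\phi_{s,s+1}|\le\theta$ on the disk, where $\theta<1$ depends only on $K,\Gamma,g$.
\end{lemma}

\begin{proof}
For $g=0$ the flow is $z=-\dot\psi/\psi$, where $\ddot\psi+(I+i\Gamma)\psi=0$. The quantity $-\im(\dot\psi\psi^*)=y|\psi|^2$ is nonnegative at time $s$ and has derivative $\Gamma|\psi|^2$. It is therefore positive for $t>s$, so $z$ is finite and $y>0$.

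For the second claim, normalize $|\psi|^2+|\dot\psi|^2=1$ at time $s+1$. Gronwall's inequality bounds $\dot\psi$ on $[s,s+1]$. If $\int_s^{s+1}|\psi|^2$ could be arbitrarily small, then $\sup|\psi|$ would be small, hence also $\int|\ddot\psi|$, and hence $\sup|\dot\psi|$. This contradicts the normalization. So $|\psi||\dot\psi|\ge y|\psi|^2\ge c$ at time $s+1$, which gives $y\ge c$ and $|z|\le1/c$.
\end{proof}

\begin{lemma}\label{lem:transport}
Let $Z_n$ be uniformly bounded, absolutely continuous functions that solve Eq.~\eqref{eq:hier} on $[s,t]$. Suppose that $Z_n(s)=\int q^n\,d\nu$ for a complex measure $\nu$ on the closed disk. Then $Z_n(t)=\int\phi_{s,t}(q)^n\,d\nu$.
\end{lemma}

\begin{proof}
For $r\in[s,t]$ write $f_r(q)=\phi_{r,t}(q)^n=\sum_jc_j(r)q^j$, so that $\partial_rf_r=-a(q,r)f_r'$. The pole of $\phi_{r,t}$ moves continuously and avoids the closed disk. Thus the $f_r$ are uniformly bounded on a larger disk, and $|c_j|\le C\rho^j$ and $|\dot c_j|\le C(1+|I|)\rho^j$ for some $\rho<1$. We may then differentiate $\sum_jc_j(r)Z_j(r)$ term by term, and Eq.~\eqref{eq:hier} shows that the derivative vanishes. Compare $r=s$ with $r=t$.
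\end{proof}

Let $\mathcal F_s$ denote the past up to time $s$. Applying the lemma to $\av{Yq^n}$, for an arbitrary bounded $\mathcal F_s$-measurable variable $Y$, gives
\begin{equation}
\E\big[f(q(t))\,\big|\,\mathcal F_s\big]=f\big(\phi_{s,t}(q(s))\big),\qquad f\in\mathcal H .
\label{eq:key}
\end{equation}

\subsection{Reduction in terms of voltage and firing rate}

The observable $z$ has a pole at $q=-1$ and does not belong to $\mathcal H$. For $A>0$ we approximate it by $P_A(z)=z/(1-iz/A)$, which does. Since $|1-iz/A|\ge\max(1,|z|/A)$ for $y\ge0$,
\begin{equation}
|P_A(z)|\le\min(|z|,A),\qquad |z-P_A(z)|\le A^{1-p}|z|^p .
\label{eq:PA}
\end{equation}
For an initial distribution $\mu_0$ on the half-plane $y\ge0$, we define
\begin{equation}
\mathcal M(k)=\int\frac{kq}{1-kq}\,d\mu_0 .
\label{eq:M}
\end{equation}

\begin{theorem}\label{th:main}
Let $\Gamma,D>0$, let $I$ be deterministic and locally integrable, and let $\mu_0$ be arbitrary. Then $\av{|z(t)|}$ is finite for almost every $t>0$. The solution of Eq.~\eqref{eq:six} is global and has $|\sigma(t)|<1$ for $t>0$. At every $t>0$ with $\av{|z(t)|}<\infty$, the means $V=\av v$ and $\pi R=\av y$ are given by Eq.~\eqref{eq:RV}.
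\end{theorem}

\begin{proof}
Let $\hat z(t,q)$ be the point of the half-plane that corresponds to $\phi_{0,t}(q)$. By Lemma~\ref{lem:flow} it is bounded in $q$ for each $t>0$.

Use Eq.~\eqref{eq:key} with $s=0$ and $f=[2/(1+\varepsilon+q)]^{1/2}$. This function satisfies $\re f\ge|f|/\sqrt2$ and tends to $(1-iz)^{1/2}$ as $\varepsilon\to0$. Fatou's lemma gives $\av{|z(t)|^{1/2}}<\infty$ for all $t>0$. So the right-hand side of Eq.~\eqref{eq:mom} is finite for all $s>0$, and $\av{|z|}<\infty$ almost everywhere. At any such time, Eq.~\eqref{eq:key} with $f=P_A$ and dominated convergence yield
\begin{equation}
V+i\pi R=\int\hat z(t,q)\,d\mu_0 .
\label{eq:mean}
\end{equation}

It remains to compute $\hat z$. The function $-i\hat z$ solves the first equation in \eqref{eq:six}. Hence $\Phi=-i\hat z(t,0)$ is global, and so are $\lambda\ne0$ and $\sigma$. Direct differentiation shows that
\begin{equation}
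-i\hat z(t,q)=\Phi-\frac{\lambda q}{1+\sigma q},
\label{eq:mob}
\end{equation}
because both sides solve the same Riccati equation with initial value $(1-q)/(1+q)$. The left-hand side has no pole in $|q|\le1$ for $t>0$, so $|\sigma|<1$. Averaging Eq.~\eqref{eq:mob} over $\mu_0$ gives Eq.~\eqref{eq:RV}.
\end{proof}

No ansatz for the density has been made. Since the voltage has a finite absolute mean, its distribution is not Lorentzian. The parameter $D$ acts on the individual neurons but does not appear in the collective equations.

\subsection{Recurrent networks of finite size}

We now close the system by inserting
\begin{equation}
I=I_0(t)+\kappa\pi R+\kappa_eV
\label{eq:closed}
\end{equation}
into Eqs.~\eqref{eq:six} and \eqref{eq:RV}, and we derive the result from the network itself.

\begin{theorem}\label{th:net}
Consider $N$ neurons \eqref{eq:model} with coupling \eqref{eq:coupling} and bounded measurable $I_0$. Suppose that the initial states are deterministic and lie in a fixed bounded set, and that their empirical distribution converges weakly to $\mu_0$. Then Eqs.~\eqref{eq:six}, \eqref{eq:RV} and \eqref{eq:closed} have a unique global solution, and $\sup_t\int_t^{t+1}|I|\,dt'<\infty$. For every $T$,
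\[
\sup_{t\le T}\left(\Big|\int_0^t(R_N-R)\,dt'\Big|+\Big|\int_0^t(V_N-V)\,dt'\Big|\right)\longrightarrow0
\quad\text{in probability as }N\to\infty .
\]
\end{theorem}

\begin{proof}
The support of $\mu_0$ stays away from $q=-1$. Hence $\mathcal M(-\sigma)/\sigma$ is holomorphic near $\sigma=1$ as well as in $|\sigma|<1$, and the closed system has at most one solution.

By Eq.~\eqref{eq:ito}, the averages $\overline{q^n}$ obey the integrated form of Eq.~\eqref{eq:hier}, with the random input \eqref{eq:coupling} and an additional martingale $M_n^N$. Independence of the noises, Eq.~\eqref{eq:qv} and Doob's inequality give $\E\sup_{t\le T}|M_n^N|^2\le Cn^2T/N$.

Take one sample path for each $N$ in a subsequence. Call this sequence of paths \emph{regular} if $\int_0^T\overline{|z|^p}\,dt$ stays bounded and each $M_n^N$ tends to zero uniformly on $[0,T]$. If events $E_N$ have probabilities bounded away from zero along a subsequence, then the martingale bound and Eq.~\eqref{eq:momN} allow us to choose a regular sequence inside them.

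Along a regular sequence, $w_N=V_N+i\pi R_N$ is bounded in $L^p(0,T)$. After extraction it converges weakly to some $w$, and the inputs converge weakly to $I=I_0+\kappa\im w+\kappa_e\re w$. The functions $\overline{q^n}-M_n^N$ are equicontinuous by H\"older's inequality. After a diagonal extraction, each $\overline{q^n}$ therefore converges uniformly. The hierarchy is affine in $I$, so the limits solve it with the limiting input. Lemma~\ref{lem:transport} now gives
\[
\overline{f(q)}\longrightarrow\int f(\phi_{0,t}(q))\,d\mu_0\quad\text{uniformly on $[0,T]$, for each }f\in\mathcal H .
\]
With $f=P_A$, Eq.~\eqref{eq:PA} and weak lower semicontinuity imply
\[
\int_0^T\Big|w(t)-\int P_A(\hat z(t,q))\,d\mu_0\Big|\,dt\le CA^{1-p}.
\]
Letting $A\to\infty$ shows that $w=\int\hat z\,d\mu_0$ almost everywhere. By Eq.~\eqref{eq:mob}, we have found a solution of the closed system on $[0,T]$. Moreover $\int_0^tw_N\to\int_0^tw$ uniformly.

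We use this construction three times. Taking $E_N$ to be the whole sample space proves existence. Taking $E_N$ to be the event that the supremum in the theorem exceeds $\varepsilon$ proves convergence, since a regular sequence inside these events would contradict uniqueness. Finally, the events $\{\int_t^{t+1}\overline{|z|^p}\le2C_0\}$ have probability at least $1/2$. They give $\int_t^{t+1}|w|^p\le2C_0$ for every $t$, and hence the bound on $I$.
\end{proof}

\section{Two-dimensional equations and their stability}
\label{sec:oa}

From now on $R$ and $V$ denote the continuous functions defined by Eq.~\eqref{eq:RV} for $t>0$. Differentiating Eq.~\eqref{eq:mean} gives
\begin{equation}
\pi\dot R=\Gamma+(2V-g)\pi R+\im\mathcal E,\qquad
\dot V=V^2-\pi^2R^2-gV+I+\re\mathcal E,
\label{eq:mpr}
\end{equation}
where $\mathcal E=\int(\hat z-V-i\pi R)^2\,d\mu_0$. For $\mathcal E=0$ these are the firing-rate equations of Ref.~\cite{MPR}, with the terms in $g$ included.

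The remainder vanishes identically if $Z_n(0)=Q^n$ for some $Q$, because then $\int f\,d\mu_0=f(Q)$ for all $f\in\mathcal H$. This condition is the counterpart of the OA manifold, but it no longer determines the distribution. It holds when all neurons start in the same state, when they form a rotationally symmetric cloud inside $y>0$, and when they have Lorentzian voltages and $y=0$.

Other initial states approach this regime, as they do in the Cauchy and Lorentzian settings~\cite{OA09,PCP}. Suppose that $\sup_t\int_t^{t+1}|I|\,dt'<\infty$, which holds in Theorem~\ref{th:net}. By Lemma~\ref{lem:flow}, $\theta^{-1}\phi_{t,t+1}$ maps the disk into itself, so it does not increase hyperbolic distances. Multiplication by $\theta$ contracts them at least by the factor $\theta$. For $t\ge1$ the image of $\phi_{0,t}$ therefore lies in $|q|\le\theta$ and has diameter $O(\theta^t)$. Consequently
\[
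\pi R-iV-\Phi=O(\theta^t),\qquad \mathcal E=O(\theta^{2t}).
\]

\section{Cauchy noise as a limit of Gaussian noise}
\label{sec:cauchy}

Here we explain why the Gaussian and Cauchy models share their collective equations. Let $v^c$ be the QIF neuron $\dot v=v^2-gv+I(t)+\Gamma\xi^c(t)$, reset from $+\infty$ to $-\infty$. The noise is normalized so that $\int_0^t\xi^c$ has characteristic function $e^{-|k|t}$. Let $\mathcal N(t)$ be the number of spikes up to time $t$.

For $g=0$ this neuron is defined pathwise by $v^c=x+\eta$, where $\eta=\int_0^t(I+\Gamma\xi^c)$ and $\dot x=(x+\eta)^2$. Near infinity the variable $-1/x$ has velocity $(1+\eta/x)^2$. Hence the spike times $t_*$ are isolated, and
\begin{equation}
1/v^c(t)=(t_*-t)(1+o(1))\qquad(t\to t_*).
\label{eq:spike}
\end{equation}

\begin{theorem}\label{th:cauchy}
Fix $\Gamma>0$, $g$, a deterministic locally integrable input $I$, and a real initial state $z(0)=v^c(0)=v_0$. As $D\to\infty$,
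\[
\Big(z(t),\ \frac1\pi\int_0^ty\,dt'\Big)\longrightarrow\big(v^c(t),\ \mathcal N(t)\big)
\]
in the sense of finite-dimensional distributions.
\end{theorem}

\begin{proof}
We set $g=0$ and work on $[0,T]$. Constants do not depend on $D$, or on the parameters $A$ and $\varepsilon$ below.

\emph{Concentration at the boundary.} Let $h=1-|q|^2$. By Eqs.~\eqref{eq:ito} and \eqref{eq:qv},
\[
\av{h(t)}+D\int_s^t\av{h\,|1+q|^2}dt'\le\av{h(s)}+C\int_s^t(1+|I|)\,dt' .
\]
Since $|1+q|\ge h/2$, we get $\int_0^T\av{h^3}dt\le C/D$. Now drop the term in $D$ and average the inequality over $s\in[t-\delta,t]$. Letting $D\to\infty$ and then $\delta\to0$ shows that $\av{h(t)}\to0$ for each $t>0$.

\emph{Convergence of the state.} Fix $0=t_0<t_1<\dots<t_n$. Any limit in law $(Q_0,\dots,Q_n)$ of $(q(t_0),\dots,q(t_n))$ has $|Q_j|=1$. By Eq.~\eqref{eq:key} it satisfies
\[
\E[Q_{j+1}^k\,|\,Q_0,\dots,Q_j]=\phi_{t_j,t_{j+1}}(Q_j)^k,\qquad k\ge0 .
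\]
On the circle these moments determine the conditional law, which is wrapped Cauchy.

The neuron $v^c$ satisfies the same identities. Indeed, the generator of the Cauchy process is the normal derivative of the bounded harmonic extension. On $\mathcal H$ it acts as $\partial_y=i\partial_z$, so Eqs.~\eqref{eq:hier} and \eqref{eq:key} hold for $v^c$ as well. The finite-dimensional distributions of $z$ thus converge to those of $v^c$, and a fixed time is almost surely not a spike time of $v^c$. The convergence holds jointly with time integrals of continuous functions of $q$, because all mixed moments of these bounded variables converge.

\emph{Noise during a spike.} For $A\ge1$ let $\varrho=|z+iA|$. We show that
\begin{equation}
\lim_{A\to\infty}\ \limsup_{D\to\infty}\ \E\int_0^T\frac{Dy}{\varrho^2}\,dt=0 .
\label{eq:small}
\end{equation}
Fix $\varepsilon\in(0,1)$ and put
\[
\ell=\varepsilon\sqrt D,\qquad \omega=\frac{\ell}{\varrho\sqrt{\varrho^2+\ell^2}},\qquad
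m=-\frac{d\log\omega}{d\log\varrho}=2-\frac{\ell^2}{\varrho^2+\ell^2},\qquad S=y\omega\in[0,1].
\]
The function $m$ increases with $\varrho$ and lies in $[1,2]$. With $J=\omega[m^2y-2m(y+A)]/\varrho^2\le0$, differentiation gives $\Delta S\le J$ and $|\nabla S|^2=\omega^2+SJ$. Therefore
\[
\Delta(1-e^{-S})\le e^{-S}[(1-S)J-\omega^2]\le-\omega^2/e,\qquad |\nabla S|\le\omega\le1/A .
\]
The identity $z^2/(z+iA)=z-P_A(z)$ gives $L_0S=S[(2-m)v+m\re P_A]$. Treating $\varrho\le\sqrt D/3$ and $\varrho>\sqrt D/3$ separately, we find
\[
(2-m)|v|\le\min(\omega\varrho^2,\ \ell^2/\varrho)\le\tfrac19D\omega+3\varepsilon^2\sqrt D .
\]
Together with $|P_A|\le A$ and Young's inequality, this yields
\[
|L_0S|\le\tfrac29Dy\omega^2+C(\varepsilon^4+A^2/D)\,y .
\]
We apply It\^o's formula to $1-e^{-S}$, which is nonnegative and initially zero. By Theorem~\ref{th:main}, $\E\int_0^Ty\,dt$ is finite and independent of $D$. Since $2/9<1/e$,
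\[
\E\int_0^TDy\omega^2\,dt\le C\big(\varepsilon^4+A^2/D+1/A\big).
\]
Where $\varrho^2\le D/\varepsilon$ we have $\varrho^{-2}\le2\varepsilon^{-3}\omega^2$, and elsewhere $Dy/\varrho^2\le\varepsilon y$. The expectation in Eq.~\eqref{eq:small} is thus at most $C\varepsilon+C\varepsilon^{-3}(A^2/D+1/A)$. As $\varepsilon$ is arbitrary, Eq.~\eqref{eq:small} follows.

\emph{Convergence of the pulse count.} It\^o's formula for $\log(z+iA)$ gives
\[
\int_0^ty\,dt'=\int_0^t\im P_A(z)\,dt'+\big[\arg(z+iA)\big]_0^t
-\im\int_0^t\frac{(I+i\Gamma)\,dt'+\sqrt{2Dy}\,dB}{z+iA}.
\]
Let $D\to\infty$ and then $A\to\infty$. The last term tends to zero in probability by Eq.~\eqref{eq:small}. So does the bracket, because $z(t)$ is tight. As $D\to\infty$, the first term on the right converges in law, jointly with the states, to
\[
\int_0^t\frac{A\,dt'}{1+A^2/v^c(t')^2}.
\]
By Eq.~\eqref{eq:spike}, each spike contributes $\pi$ to this integral as $A\to\infty$, and the rest of the trajectory contributes nothing. The limit is $\pi\mathcal N(t)$.
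\end{proof}

\section{Planar neurons with closed mean equations}
\label{sec:rigid}

We now show that the drift of our model and the isotropy of its noise are dictated by the requirement of closure. Consider a general neuron with state $x=(v,y)$ in a connected open set $\Omega\subset\mathbb R^2$, whose input enters the voltage equation additively. Its generator is
\[
L_I=X_I+\mathcal D,\qquad X_I=b_1\partial_v+b_2\partial_y+I\partial_v,\qquad
\mathcal D=D^{vv}\partial_v^2+2D^{vy}\partial_v\partial_y+D^{yy}\partial_y^2 .
\]
Start all neurons at $x$, and apply constant inputs $I_1,\dots,I_n$ for short durations $t_1,\dots,t_n$. To avoid questions of integrability, stop the neurons that leave a small neighborhood of $x$. By Dynkin's formula, the coefficient of $\prod_jt_j^{k_j}/k_j!$ in the expansion of the mean state is $L_{I_1}^{k_1}\cdots L_{I_n}^{k_n}x$.

We say that \emph{the means close} if a planar differential equation reproduces all these coefficients. That is, there are smooth vector fields $Y_I$ on $\Omega$ such that
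\begin{equation}
L_{I_1}\cdots L_{I_n}x=Y_{I_1}\cdots Y_{I_n}x\qquad\text{for all $n$ and all real }I_1,\dots,I_n .
\label{eq:close}
\end{equation}

\begin{theorem}\label{th:rigid}
Let $b=(b_1,b_2)$ and the matrix $(D^{ij})$ be real analytic on $\Omega$, with $(D^{ij})$ positive definite. Suppose that $\partial_v^2b$ is not a constant multiple of $\partial_vb$. Then the means close if and only if there is a constant $\tau$ with $\im\tau>0$ such that, in the coordinate $z=v+\tau y$, the drift $b_1+\tau b_2$ is holomorphic and $\mathcal D$ is a positive function times the Laplacian.
\end{theorem}

The condition on $b$ excludes only drifts whose dependence on $v$ is affine or purely exponential.

\begin{proof}
If such a $\tau$ exists, then $L_I$ and $X_I$ agree on holomorphic functions of $z$ and preserve this class. So Eq.~\eqref{eq:close} holds with $Y_I=X_I$.

Conversely, Eq.~\eqref{eq:close} with $n=1$ forces $Y_I=X_I$. Let $\mathcal O$ be the smallest real vector space of functions that contains $1,v,y$ and is invariant under $X_0$ and $\partial_v$. This is the observation space of control theory~\cite{HK}. By induction on $n$, Eq.~\eqref{eq:close} implies
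\begin{equation}
\mathcal Df=0\qquad\text{for all }f\in\mathcal O .
\label{eq:kill}
\end{equation}
At each point, the Hessians of the functions in $\mathcal O$ therefore span a space of dimension at most two.

\emph{The dimension equals two somewhere.} Suppose not. Choose a component $G\in\mathcal O$ of $b$ and a rectangle on which $G_{vv}\ne0$. By Eq.~\eqref{eq:kill} its Hessian $\nabla^2G$ is indefinite, hence invertible. Every $f\in\mathcal O$ has $\nabla^2f=\mu\nabla^2G$ for some function $\mu$. Symmetry of third derivatives gives $\nabla^2G\,(\mu_y,-\mu_v)^T=0$, so $\mu$ is constant. On the rectangle, $\mathcal O$ is thus spanned by $1,v,y,G$.

It follows that $G_v-kG$ is affine for some real $k$, and that $b=G\mathbf e+\mathbf l$ with a constant vector $\mathbf e\ne0$ and an affine field $\mathbf l$. We are free to change $G$ by an affine function. Moreover,
\begin{equation}
X_0G=G\,\mathbf e\cdot\nabla G+\mathbf l\cdot\nabla G\in\operatorname{span}\{1,v,y,G\}.
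\label{eq:span}
\end{equation}
If $k\ne0$, we may take $G=e^{kv}\gamma(y)$ with $\gamma\neq0$. Only the first term in Eq.~\eqref{eq:span} contains $e^{2kv}$, so $\mathbf e\cdot\nabla G=0$. If $k=0$, we may take $G=\alpha v^2+\alpha'vy+\gamma(y)$ with $\alpha\ne0$. Then $\mathbf e\cdot\nabla G=e_0v+e_1(y)$ with $e_0$ constant. The coefficient of $v^3$ in Eq.~\eqref{eq:span} gives $e_0=0$, and that of $v^2$ shows that $e_1$ is constant. In both cases $\nabla^2G\,\mathbf e=0$, a contradiction.

\emph{The drift is conformal.} We now work on a rectangle where the dimension is two. Let $X$ be a vector field that preserves $\mathcal O$. The commutator $[X,\mathcal D]$ has order at most two and annihilates $\mathcal O$. Since it annihilates $1,v,y$, it has no terms of lower order. Its coefficient matrix is orthogonal to all the Hessians, and so
\begin{equation}
[X,\mathcal D]=(\text{a function})\cdot\mathcal D .
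\label{eq:sym}
\end{equation}
This property survives multiplication of $\mathcal D$ by a positive function, so we normalize $D^{yy}=1$. Taking $X=\partial_v$ then shows that the other coefficients depend only on $y$.

Let $\tau(y)$ be the root of $D^{vv}+2D^{vy}\tau+\tau^2=0$ with $\im\tau>0$, and put $\zeta=v+\int\tau\,dy$. Write $\partial,\bar\partial$ for the Wirtinger derivatives in $\zeta$. Then
\[
\mathcal D=4(\im\tau)^2\big(\partial\bar\partial+\beta\partial+\beta^*\bar\partial\big),\qquad
\beta=\frac{\tau'(y)}{4(\im\tau)^2}.
\]
For $X=F\partial+F^*\bar\partial$, the coefficient of $\partial^2$ in Eq.~\eqref{eq:sym} gives $\bar\partial F=0$. The coefficients of $\partial\bar\partial$ and $\bar\partial$ then give
\begin{equation}
\beta^*F'+F\,\partial\beta^*+F^*\,\bar\partial\beta^*=0 .
\label{eq:beta}
\end{equation}

\emph{The complex structure is constant.} Suppose that $\beta\ne0$ on a small disk. Along any path in the disk, Eq.~\eqref{eq:beta} is a real-linear ordinary differential equation for $F$. Its holomorphic solutions therefore form a real vector space of dimension at most two.

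Let $F$ now represent $X_0$. The fields $\partial_v$, $X_0$ and $[\partial_v,X_0]$ all preserve $\mathcal O$, so $1,F,F'$ are linearly dependent over $\mathbb R$. Differentiating the dependence gives $F''=kF'$ for some real $k$. This says that $\partial_v^2b=k\,\partial_vb$ on the disk, and by analyticity on $\Omega$, contrary to the hypothesis.

Hence $\beta=0$ and $\tau$ is constant on the rectangle. The Cauchy--Riemann equation for $b_1+\tau b_2$ and the isotropy relation $D^{vv}+2D^{vy}\tau+D^{yy}\tau^2=0$ hold there. Both extend to $\Omega$ by analyticity.
\end{proof}

We note two consequences, under the hypotheses of the theorem. First, the means never close if the recovery drift $b_2$ is affine, as in the FitzHugh--Nagumo model. The holomorphic drift $F=b_1+\tau b_2$ would have an affine imaginary part and would itself be affine.

Second, consider a planar extension of the QIF neuron, by which we mean $\partial_v^2b=(2,0)$. Closure then forces $F''=2$. A complex shift of $z$, followed if necessary by conjugation, turns the drift into $z^2+I+i\Gamma$ with $\Gamma\ge0$, up to a constant added to $I$. The drift in Eq.~\eqref{eq:z} and the isotropy of the noise are thus necessary. The theorem leaves the common amplitude of the two noises free.

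\section{Discussion \& Conclusion}
\label{sec:disc}

We have shown that the six-dimensional description of Ref.~\cite{PCP} requires neither Cauchy noise, nor infinite voltages, nor a Lorentzian distribution. It holds for a family of neurons with continuous trajectories and Gaussian white noise. The closure rests on holomorphic observables, which isotropic noise leaves unchanged on average. Theorem~\ref{th:cauchy} shows that Cauchy noise is what remains of this mechanism when the neuron is confined to the boundary of its state space. Since the collective equations are the same, their known attractors, bifurcations and basins of attraction~\cite{MPR,PCP} apply to the Gaussian populations. Conversely, agreement with these equations is not evidence that the underlying neurons receive Cauchy noise.

The scope of the result is limited in several ways. The neuron is a specially structured one. Its noise is multiplicative and isotropic, and $g$ must enter both equations; by Theorem~\ref{th:rigid}, the last two features are needed for closure of the two means. At finite $D$ the spikes vary in amplitude, and $R$ is the mean pulse output that drives the network, rather than a rate of threshold crossings. Only holomorphic averages are determined, so the theory does not give the voltage variance or the full density. Finally, Theorem~\ref{th:rigid} concerns closure at the level of two means and does not exclude larger closed systems for other models.

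Two questions remain open. One is the rate of convergence in Theorem~\ref{th:net} and the form of the finite-size fluctuations, which should depend on $D$ and could distinguish the members of the family. The other is the analogue of Theorem~\ref{th:rigid} for neurons with three or more variables.

\end{document}
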